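# Compact connectionist modal logic: Computing modal programs with deep networks of size $\tilde O(nv+\sqrt{qv})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connectionist Modal Logic translates an extended modal program into an ensemble of neural networks that computes the program's consequence operator. For $n$ worlds, $v$ atoms and modal literals, and $q$ clauses, the translation uses at least $q$ hidden neurons, and it can use on the order of $qv$ connections. We show that a network of sigmoid neurons computes the same operator on every interpretation with $\tilde O(nv+\sqrt{qv})$ neurons and connections in total. With another choice of parameter, it has only $\tilde O(nv+\sqrt q)$ neurons. Both bounds hold for bodies of any length and for every accessibility relation. On a connected frame, the network is an ensemble with at most $3(n-1)$ connections between worlds. The networks are deep, and their weights are bounded by $2^{\mathrm{poly}(n+v+q)}$. For such weights, and with between $1$ and $2^{\lfloor v/2\rfloor}$ clauses per world, we prove that the first bound is optimal in the worst case up to polylogarithmic factors, and that constant depth requires size $\tilde\Omega(qv)$.

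*Keywords:* Neural-symbolic systems; Modal logic programs; Sigmoid networks; Circuit size; Lower bounds

## 1. Introduction

Neural-symbolic systems compile symbolic knowledge into the weights of a neural network. The basic results of the area say that a feedforward network can compute the immediate consequence operator of a logic program, so that iterating the network runs the program [12,14]. In *Connectionist Modal Logic* (CML), d'Avila Garcez, Lamb and Gabbay carried this over to modal reasoning. Their main theorem [11, Theorem 12] provides, for each extended modal program $\mathcal P$, an ensemble of networks that computes its operator $MT_{\mathcal P}$.

The ensemble is as large as the program text. Suppose that $\mathcal P$ has $n$ worlds, a vocabulary of $v$ atoms and modal literals, $q$ clauses and accessibility relation $\mathcal R$. Each clause receives a hidden neuron and each occurrence of a literal receives a connection. This gives $q$ neurons and up to about $qv$ connections. The modalities add up to order $v|\mathcal R|$ connections between worlds.

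Later translations also follow the syntax. Boolean network programs are translated with linear size in [2], and Horn programs with $\Theta(qv)$ parameters in [20]. Work on graph neural networks [3,5,8] reaches richer modal languages with weights independent of the frame, but its concern is expressiveness rather than compression.

In this paper, we show that the same operator can be computed with

$$\tilde O\big(nv+\sqrt{qv}\big)\ \text{ neurons and connections in total},$$

or, alternatively, with $\tilde O(nv+\sqrt q)$ neurons (Theorem 13). The tilde hides powers of $\log(n+v+q)$. For instance, with $v$ worlds and $v^3$ long clauses, the size falls from order $v^4$ to $\tilde O(v^2)$. With one world and $v^2$ long clauses, $\tilde O(v)$ neurons suffice, which is about the cube root of the length of the program. Only the semi-linear (sigmoid) neurons of CML are used.

The price is large depth and weights of magnitude up to $2^{\mathrm{poly}(n+v+q)}$. For such weights, and with between $1$ and $2^{\lfloor v/2\rfloor}$ clauses per world, we prove a worst-case lower bound on total size that matches up to logarithmic factors. We also prove that constant depth cannot improve on $qv$ by more than a logarithmic factor.

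Square-root savings are known for other tasks. Koiran [15] computes the selection function with $O(\sqrt m)$ sigmoid gates. In the work closest to ours, Li, Reichman, Williams and Wu [19, Theorem 1.7] compute the inner product modulo 2 of two $m$-bit vectors with $O(\sqrt{m\log m})$ sigmoid gates. These are gate counts for particular functions. Vardi, Yehudai and Shamir [21] memorise $m$ separated points with $\tilde O(\sqrt m)$ parameters. Their networks are unconstrained away from those points, whereas a single clause may govern exponentially many interpretations.

Our construction starts from two known ideas. One is to carry out many small multiplications inside one large one, in the spirit of the square-root protocol of [1] and the Chinese remainder encoding of [10]. The other is to replace a conjunction by a random polynomial of low degree [4]. Such polynomials make errors, and removing them by majority vote would multiply the number of terms by about $v$. The main new step avoids this loss. We arrange that fewer than $v$ clauses per world are misjudged on any interpretation, and the network finds and cancels these clauses without ever giving a clause a neuron of its own. A second step lets all worlds share the same multiplications and the connections that feed them.

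In Section 2, we fix the definitions. In Section 3, we give the translation and prove its soundness, size and termination. In Section 4, we prove the lower bounds. Section 5 concludes.

## 2. Preliminaries

Logarithms are to base 2. We write $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise.

### 2.1. Extended modal programs

As in [11], a modal literal in a body is treated as a propositional letter. We therefore fix a set $V$ of $v\ge1$ *items*, each an atom or a modal literal. A *frame* is a set $\Omega=\{\omega_1,\dots,\omega_n\}$ with a binary relation $\mathcal R$. It is *connected* if it is connected when directions are ignored.

**Definition 1.** An *extended modal program* $\mathcal P$ consists of a frame and a finite set of clauses $\omega_i:\beta_1\wedge\dots\wedge\beta_k\to\alpha$. Each $\beta_j$ is an item or its default negation, and the head $\alpha\in V$ has the form $A$, $\Box A$ or $\Diamond A$ for an atom $A$.

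We may assume that no item occurs twice in a body, by dropping repetitions and contradictory clauses. Let $\mathcal P_i$ be the set of clauses labelled $\omega_i$, let $q_i=|\mathcal P_i|$, and let $q=\sum_i q_i$. We assume $q\ge1$, since otherwise the operator below is constant. We number the clauses $1,\dots,q$ and put

$$\lambda=\log(n+v+q).$$

Following [11], for each atom $A$ and each world $\omega_k$ that has a successor, an arbitrary successor $f_A(\omega_k)$ is fixed as the witness for $\Diamond A$. An *interpretation* is a set $I$ of labelled items $\omega_i:\alpha$.

**Definition 2** ([11, Definition 6]). Given $I$, let $\delta_{i,\alpha}=1$ if some clause of $\mathcal P_i$ with head $\alpha$ has a body that $I$ makes true at $\omega_i$, and let $\delta_{i,\alpha}=0$ otherwise. For $\alpha\in V$, the item $\omega_i:\alpha$ belongs to $MT_{\mathcal P}(I)$ exactly when one of the following holds:

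- (a) $\delta_{i,\alpha}=1$;
- (b) $\alpha=A$, and $\delta_{k,\Diamond A}=1$ for some $k$ with $f_A(\omega_k)=\omega_i$;
- (c) $\alpha=\Diamond A$, and $\delta_{j,A}=1$ for some $j$ with $\mathcal R(\omega_i,\omega_j)$;
- (d) $\alpha=\Box A$, and $\delta_{j,A}=1$ for all $j$ with $\mathcal R(\omega_i,\omega_j)$;
- (e) $\alpha=A$, and $\delta_{k,\Box A}=1$ for some $k$ with $\mathcal R(\omega_k,\omega_i)$.

### 2.2. Neural networks and circuits

A *network* is a directed acyclic graph of neurons with real weights and thresholds. The *potential* $U$ of a non-input neuron is the weighted sum of the activations of its predecessors, minus its threshold. Its activation is $h(U)$. CML uses $h(U)=2/(1+e^{-\beta U})-1=\tanh(\beta U/2)$, so after rescaling we take $h=\tanh$.

The *size* of a network is its number of neurons plus its number of connections. Its *depth* is the largest number of non-input neurons on a path. Bounds on weights always cover thresholds too.

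Fix a constant $A_{\min}\in(0,1)$. Activations in $[A_{\min},1]$ represent *true*, and those in $[-1,-A_{\min}]$ represent *false*.

**Definition 3.** Let a network have one input and one output neuron for each labelled item. It *computes* $MT_{\mathcal P}$ if every input vector that represents an interpretation $I$ produces an output vector that represents $MT_{\mathcal P}(I)$. It is an *ensemble* if its neurons are partitioned into $\mathcal N_1,\dots,\mathcal N_n$ so that the input and output neurons of $\omega_i$ lie in $\mathcal N_i$, and distinct parts are joined only when $\mathcal R$ relates their worlds in some direction.

We shall design networks in exact arithmetic first.

**Definition 4.** A *circuit* is an acyclic graph of gates with inputs in $\{0,1\}$. Each gate forms a potential $U$, a rational affine function of its predecessors, which must be an integer on all inputs. A *linear* gate returns $U$, a *square* gate returns $U^2$, and a *step* gate returns $[U>0]$. The outputs are step gates.

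Since $4xy=(x+y)^2-(x-y)^2$, a multiplication costs $O(1)$ gates and connections. The next lemma is a quantitative form of a standard simulation (cf. [16]).

**Lemma 5.** *Let a circuit have $N$ inputs and gates in all, and $W$ connections. Let $b\ge1$, and suppose that $2^b-1$ bounds every $|U|$ and the sum of the absolute coefficients of every gate. Then a network computes the same Boolean map, in the representation above, with at most $2N$ neurons, at most $4W+N$ connections and weights bounded by $2^{O(bN)}$. Each linear gate becomes a single neuron.*

**Proof.** After each input neuron, with activation $a$, insert a step gate with potential $a/A_{\min}$ to produce the input bit. Increase $b$ by a constant to cover these gates. Subtract $1/2$ from the potential of every other step gate. The map is unchanged, and all step gates now have $|U|\ge1/2$.

Replace the three gate functions $\varphi$ by the following functions $\varphi_\varepsilon$, respectively:

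$$\frac{h(\varepsilon U)}{\varepsilon},\qquad \frac{h(1+\varepsilon U)+h(1-\varepsilon U)-2h(1)}{\varepsilon^2h''(1)},\qquad \frac{1+h(U/\varepsilon)}2 .$$

Each needs at most two neurons, because its outer affine map can be absorbed by the gates that read it.

Let $U$ be an exact potential and let $|U'-U|\le1/4$. Then, for an absolute constant $C$,

$$|\varphi_\varepsilon(U')-\varphi(U)|\le C\varepsilon^2 2^{4b}+2^{b+1}|U'-U| .$$

For linear and square gates this follows from Taylor's theorem. For step gates the error is at most $e^{-1/(2\varepsilon)}\le8\varepsilon^2$.

By induction in topological order, the $k$th gate has error at most $C\varepsilon^22^{4b}2^{(2b+2)k}$, as long as all earlier errors are at most $2^{-b-2}$. This proviso holds throughout if $\varepsilon=2^{-C'bN}$ with $C'$ a large constant. Each output neuron then has activation $h(U'/\varepsilon)$, where $U'$ has the correct sign and $|U'|\ge1/4$. For large $C'$, this activation exceeds $A_{\min}$ in absolute value. All weights are $O(2^b\varepsilon^{-3})$. ∎

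## 3. Compact connectionist modal logic

We begin with an example in which one multiplication serves more than one clause.

**Example 6.** Take four clauses with the same head and with bodies $x_1\wedge x_2$, $x_3\wedge x_4$, $x_1\wedge x_3$ and $x_2\wedge x_4$. The residues of $10$ modulo $3$ and $5$ are $1$ and $0$, while those of $6$ are $0$ and $1$. Put

$$Y=x_1(10x_2+6x_3)+(10x_3+6x_2)x_4 .$$

Then $Y\bmod3=x_1x_2+x_3x_4$ and $Y\bmod5=x_1x_3+x_2x_4$. Two products and two remainders count the true bodies. In the same way, $r$ products and $s$ remainders handle $rs$ clauses of this length.

### 3.1. Sharing neurons among clauses and worlds

Remainders are obtained by bit extraction [7] and a remainder tree [9].

**Lemma 7.** *Let a gate hold an integer $Y\in[0,2^b)$. Its binary digits can be computed with $O(b)$ gates and connections. For fixed positive integers $m_1,\dots,m_s\le2^z$, where $z\ge1$, all the residues $Y\bmod m_j$ can be computed with $O(b+sz\log 2s)$ gates and connections.*

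**Proof.** Fix $m\ge1$. For $t=b-1,\dots,0$, replace $Y$ by $Y-m2^t[Y\ge m2^t]$. After step $t$ we have $0\le Y<m2^t$, so the final value is the residue modulo $m$. When $m=1$, the tests are the binary digits.

For the second claim, first reduce $Y$ modulo $m_1\cdots m_s$. Then split the moduli into two halves, reduce modulo the product of each half, and recurse. There are $\lceil\log s\rceil$ levels, and the numbers being reduced at each level have $O(sz)$ digits in total. ∎

Suppose that each world $\omega_i$ has a vector $y_i\in\{0,1\}^u$. A *term at $\omega_i$* is a product of $d$ affine functions of $y_i$ with integer coefficients, such that the product is nonnegative on $\{0,1\}^u$.

**Lemma 8.** *Let $Q\ge1$ terms be divided into $G$ groups, the terms of each group being at a single world. Let $r\ge1$ be an integer and put $s=Q/r+G$. Suppose that $2^z$ exceeds $Q,G,n,u,r$ and every possible group sum. Then all the group sums can be computed with*

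$$O\big(u+rd+sz(d+\log2s)\big)\ \text{gates and}\ O\big(nu+rdu+sz(d+\log2s)\big)\ \text{connections.}$$

**Proof.** Cut each group into *columns* of $r$ terms, padding its last column with zero terms. There are at most $s$ columns. Let column $j$ be at world $\omega_{i(j)}$.

Let $m_j$ be the least power of the $j$th prime that is at least $2^z$. These moduli are pairwise coprime. They are at most $2^{O(z)}$, because $s\le2^{z+1}$ and the $j$th prime is $O(j^2)$. Let $M$ be their product.

By the Chinese remainder theorem, choose $e_i\in[0,M)$ with $e_i\equiv[i(j)=i]\pmod{m_j}$ for all $j$. Compute the vector

$$X=\sum_{i=1}^n e_iy_i$$

with $u$ linear gates and $nu$ connections. Then $X\equiv y_{i(j)}\pmod{m_j}$ for every $j$.

For $\rho\le r$ and $k\le d$, choose an affine function $\Phi_{\rho,k}$ with integer coefficients in $[0,M)$ as follows. Modulo each $m_j$, its coefficients agree with those of the $k$th factor of the $\rho$th term in column $j$. Compute

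$$Y=\sum_{\rho=1}^r\ \prod_{k=1}^d\Phi_{\rho,k}(X)$$

with $O(rd)$ gates and $O(rdu)$ connections.

Modulo $m_j$, the integer $Y$ is congruent to the sum of column $j$. That sum lies in $[0,m_j)$, so it equals $Y\bmod m_j$. Moreover,

$$0\le Y\le r\big((u+1)nM^2\big)^d=2^{O(dsz)} .$$

Lemma 7 yields all the column sums within the stated bounds. One more linear gate per group adds up its columns. ∎

### 3.2. Evaluating bodies of any length

A body is a product of up to $v$ affine factors, which is too many for Lemma 8. We use shorter products and then correct their errors.

For a truth assignment $x\in\{0,1\}^V$, let $\ell_c(x)$ be the number of false literals in the body of clause $c$. This is an affine function of $x$, and it vanishes exactly when the body is true. The polynomials in the next lemma are those of [4], chosen independently for different clauses.

**Lemma 9.** *There are polynomials $\pi_1,\dots,\pi_q$, each a product of $O(\lambda^2)$ integer affine functions bounded by $v$ in absolute value on $\{0,1\}^V$, such that for every $x\in\{0,1\}^V$:*

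1. *$\pi_c(x)=1$ whenever $\ell_c(x)=0$;*
2. *fewer than $v$ clauses $c$ have both $\ell_c(x)>0$ and $\pi_c(x)\ne0$.*

**Proof.** A *trial* for $c$ produces one factor for each $a=1,\dots,\lceil\log v\rceil+1$. Select each literal of the body independently with probability $p=2^{-a}$. The factor is $1$ minus the number of selected literals that are false. Let $\pi_c$ be the product of the factors from $\lceil8\ln4q\rceil$ independent trials. Property 1 always holds.

Suppose that $\ell=\ell_c(x)\ge1$. Some $a$ satisfies $1/4<\ell p\le1/2$. Its factor vanishes with probability

$$\ell p(1-p)^{\ell-1}\ge\ell p(1-\ell p)\ge1/8 .$$

Hence $\Pr[\pi_c(x)\neq0]\le1/(4q)$. By independence between clauses, property 2 fails at a given $x$ with probability at most $q^v(4q)^{-v}=4^{-v}$. There are only $2^v$ assignments, so some choice works for all of them. ∎

We separate the misjudged clauses by hashing them into buckets, as in the conflict resolution scheme of [17]. An element $c$ of a set $F$ is *alone* under a map $g$ if no other element of $F$ has the value $g(c)$.

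**Lemma 10.** *There are $T=O(\lambda^2)$ maps $g_1,\dots,g_T:\{1,\dots,q\}\to\{1,\dots,256v\}$ with the following property. Let $F_0$ be any set of at most $v$ clauses, and obtain $F_t$ from $F_{t-1}$ by deleting its elements that are alone under $g_t$. Then $F_T=\emptyset$.*

**Proof.** Fix a set $F$ with $k$ elements, $1\le k\le v$, and reveal a uniformly random map on $F$ one element at a time. Each element repeats an earlier value with conditional probability at most $1/256$. The number of elements that are not alone is at most twice the number of repetitions. So if fewer than half are alone, there are more than $k/4$ repetitions. This has probability at most $2^k256^{-k/4}=2^{-k}$.

Take a list of $\lceil\log4q\rceil$ independent maps. They all fail in this way on $F$ with probability at most $(4q)^{-k}$. Since $\sum_{k\ge1}q^k(4q)^{-k}=1/3$, there is a list such that, in every such $F$, at least half of the elements are alone under some map of the list.

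An element that is alone in a set is alone in every subset that contains it. One pass through the list therefore removes at least half of the current set. Repeat the list $\lfloor\log v\rfloor+1$ times. ∎

Let $\kappa=\lceil\log(q+1)\rceil$. Let $\mathrm{code}(c)\in\{0,1\}^{2\kappa}$ be the $\kappa$-digit binary numeral of $c$ followed by its complement, a device familiar from group testing [18]. Every code has exactly $\kappa$ ones, so none is zero and none lies coordinatewise below another. Consequently, for any set $F$ of clauses,

$$\bigvee_{c'\in F}\mathrm{code}(c')=\mathrm{code}(c)\iff F=\{c\}.\tag{1}$$

Below, $x_i\in\{0,1\}^V$ is the input at $\omega_i$. For $c\in\mathcal P_i$, the functions $\pi_c$ and $\ell_c$ are evaluated at $x_i$. The quantities $w_c^t$ and $E_c^t$ are formal expressions that describe terms, and *no gate holds them*. Only the bits $o$ and $\delta$ are passed from one stage to the next.

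**Clause algorithm**

1. For each clause $c$, let $w_c^0=\pi_c^2$.
2. For $t=1,\dots,T$:
   - (a) With one application of Lemma 8, followed by step gates, compute for every world $\omega_i$, bucket $a\le256v$ and position $p\le2\kappa$ the bit
   $$o^t_{i,a,p}=\Big[\sum_{c\in\mathcal P_i:\ g_t(c)=a,\ \mathrm{code}(c)_p=1}w_c^{t-1}\ell_c>0\Big].$$
   - (b) For $c\in\mathcal P_i$, let $E_c^t$ be the Hamming distance between $\mathrm{code}(c)$ and the word $(o^t_{i,g_t(c),p})_{p\le2\kappa}$. Let $w_c^t=w_c^{t-1}E_c^t$.
3. With one more application of Lemma 8, compute for all $i$ and $\alpha$ the bit
$$\delta_{i,\alpha}=\Big[\sum_{c\in\mathcal P_i\text{ with head }\alpha}w_c^T>0\Big].$$

The distance from a fixed word is an affine function. Thus each round adds just one factor to each term.

**Example 11.** Let three clauses with codes $0110$, $1001$ and $1100$ share a bucket. If only the first is misjudged, the word of the bucket is $0110$ and the distances are $0,4,2$. The first clause is cancelled and the others are merely rescaled. If the first two are misjudged, the word is $1111$ and all distances are $2$. Nothing is cancelled until a later map separates them.

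**Lemma 12.** *For each integer $r$ with $1\le r\le q$, the Clause Algorithm gives a circuit that computes the bits $\delta_{i,\alpha}$ of Definition 2 on every interpretation. It has $O((nv+r+q/r)\lambda^8)$ gates and $O((nv+rv+q/r)\lambda^8)$ connections.*

**Proof.** Fix an interpretation and a world $\omega_i$. All the values $w_c^t$ are nonnegative. Put

$$F_t=\{c\in\mathcal P_i:\ w_c^t\ell_c>0\}.$$

By Lemma 9, $|F_0|<v$. The word computed for bucket $a$ in round $t$ is the disjunction of the codes of the clauses in $F_{t-1}\cap g_t^{-1}(a)$. By (1), $E_c^t=0$ exactly when $c$ belongs to $F_{t-1}$ and is alone in it under $g_t$. The sets $F_t$ therefore evolve as in Lemma 10, and $F_T=\emptyset$.

If the body of $c$ is false, then $\ell_c>0$, so $F_T=\emptyset$ gives $w_c^T=0$. If the body is true, then $w_c^0=1$ and $c$ lies in no $F_t$. In this case every $E_c^t$ is positive, so $w_c^T>0$. Hence Step 3 is correct.

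In each application of Lemma 8, the vector $y_i$ consists of $x_i$ and the bits $o$ already computed for $\omega_i$. Padding products with factors equal to $1$, we have

$$Q\le\kappa q=O(q\lambda),\qquad G=O(nv\lambda),\qquad u=O(v\lambda^3),\qquad d=O(\lambda^2).$$

Every factor has absolute value at most $\max(v,2\kappa)$, so we may take $z=O(\lambda^3)$. Also $s=O((q/r+nv)\lambda)$, and hence $\log2s=O(\lambda)$. One application thus costs $O((nv+r+q/r)\lambda^6)$ gates and $O((nv+rv+q/r)\lambda^6)$ connections. There are $T+1=O(\lambda^2)$ applications. ∎

### 3.3. Computing the modalities

It remains to implement conditions (b)–(e) without paying for each pair in $\mathcal R$. For each of the at most $v$ atoms $A$ that occur in the items, define

$$\mathrm{succ}_{i,A}=\sum_{j:\,\mathcal R(\omega_i,\omega_j)}\delta_{j,A},\qquad 
\mathrm{pred}_{i,A}=\sum_{k:\,\mathcal R(\omega_k,\omega_i)}\delta_{k,\Box A}+\sum_{k:\,f_A(\omega_k)=\omega_i}\delta_{k,\Diamond A}.$$

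Here $\delta_{i,\alpha}=0$ if $\alpha\notin V$. Both counts are at most $2n$. Let $\Lambda$ be the least power of two greater than $2n$, and let $\deg_i$ be the number of successors of $\omega_i$.

**Compact modalities algorithm**

1. Compute all the bits $\delta_{i,\alpha}$ by the Clause Algorithm.
2. For each atom $A$, compute $\sum_i\Lambda^{i-1}\mathrm{succ}_{i,A}$ and $\sum_i\Lambda^{i-1}\mathrm{pred}_{i,A}$. Each is a linear function of at most $2n$ bits $\delta$, so each needs a single gate.
3. Extract the binary digits of these integers by Lemma 7. Reassemble each count from its block of $\log\Lambda$ digits.
4. At $\omega_i$, for the items that lie in $V$, output:
   - $[\delta_{i,A}+\mathrm{pred}_{i,A}>0]$ for $A$;
   - $[\delta_{i,\Diamond A}+\mathrm{succ}_{i,A}>0]$ for $\Diamond A$;
   - $[n\,\delta_{i,\Box A}+\mathrm{succ}_{i,A}\ge\deg_i]$ for $\Box A$;
   - $0$ for any other item.
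5. Convert the circuit into a network by Lemma 5.

#### Soundness and size of the translation

We can now state the main result, which strengthens [11, Theorem 12] in the number of neurons and connections.

**Theorem 13.** *Let $\mathcal P$ be an extended modal program with $n$ worlds, $v$ items and $q$ clauses, and let $r$ be an integer with $1\le r\le q$. There is a feedforward network of semi-linear neurons, of unrestricted depth and with weights bounded by $2^{\mathrm{poly}(n+v+q)}$, that computes $MT_{\mathcal P}$ and has*

$$O\big((nv+r+q/r)\lambda^8\big)\ \text{neurons}\qquad\text{and size}\qquad O\big((nv+rv+q/r)\lambda^8\big).$$

*In particular:*

1. *for $r=\lceil\sqrt{q/v}\,\rceil$, the size is $O((nv+\sqrt{qv})\lambda^8)$;*
2. *for $r=\lceil\sqrt q\,\rceil$, the number of neurons is $O((nv+\sqrt q)\lambda^8)$.*

*If the frame is connected, the network can be taken to be an ensemble with at most $3(n-1)$ connections between distinct worlds.*

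**Proof.** Step 1 is correct by Lemma 12. All counts are less than $\Lambda$, so Steps 2 and 3 recover them exactly. In Step 4, the first test expresses "(a), (b) or (e)" and the second expresses "(a) or (c)". The third expresses "(a) or (d)", because $\mathrm{succ}_{i,A}\le\deg_i\le n$. No other item can satisfy any of (a)–(e). The circuit therefore computes $MT_{\mathcal P}$. Steps 2–4 add $O(nv\lambda)$ gates and connections to those of Lemma 12.

Suppose now that the frame is connected. Choose a rooted spanning tree and place this circuit in the root's part of the ensemble. Inputs and outputs are routed as follows.

*Inputs.* Reserve a different binary position for each of the $nv$ input bits. Each world has one linear gate, which adds its own bits, in their positions, to the values sent by its children. The root recovers all the bits by Lemma 7. This uses one connection per tree edge.

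*Outputs.* Take a depth-first walk of the tree, which crosses each edge twice. The root forms an integer whose binary digits are the $nv$ output bits, with worlds visited earlier occupying higher positions. Linear gates pass this integer along the walk. On its first visit, each world removes its own $v$ digits by the subtractions in the proof of Lemma 7, and copies them to its output gates.

The routing costs $O(nv)$ gates and connections. At most $3(n-1)$ connections join distinct worlds. Each joins two linear gates, so it remains a single connection under Lemma 5.

Finally, all coefficients and potentials are bounded by $2^{\mathrm{poly}(n+v+q)}$. They are $2^{O(dsz)}$ in the applications of Lemma 8 and $2^{O(nv\lambda)}$ elsewhere. Lemma 5 gives the stated network. ∎

If the frame is disconnected, $MT_{\mathcal P}$ acts on each component separately, so applying the theorem to each component gives an ensemble.

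Theorem 13 puts most hidden neurons in one world. One may instead keep the clauses of each world in its own network, as CML does, and give up the sharing between worlds.

**Theorem 14.** *For every extended modal program, on any frame, there is an ensemble that computes $MT_{\mathcal P}$ in which each $\mathcal N_i$ has size $O((v+\sqrt{q_iv})\lambda^8)$ and at most $2|\mathcal R|$ further connections join distinct worlds. Depth and weights are as in Theorem 13.*

**Proof.** In each $\mathcal N_i$ with $q_i\ge1$, apply Lemma 12 to $\mathcal P_i$ alone, with one world and $r=\lceil\sqrt{q_i/v}\,\rceil$. If $q_i=0$, all the bits $\delta_{i,\alpha}$ are zero. List the atoms as $A_0,A_1,\dots$.

Each world $\omega_k$ computes $\sum_t\Lambda^t\delta_{k,A_t}$ in one linear gate and sends it to all its predecessors. To each successor $\omega_i$ it sends

$$\sum_t\Lambda^t\delta_{k,\Box A_t}+\sum_{t:\,f_{A_t}(\omega_k)=\omega_i}\Lambda^t\delta_{k,\Diamond A_t}.$$

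The first sum is computed only once, and each $t$ appears in the second sum for at most one $i$. So all these messages need $O(v)$ linear gates and connections inside $\mathcal N_k$.

World $\omega_i$ adds up the incoming messages of each kind in a linear gate. The base-$\Lambda$ digits of the two totals are the counts $\mathrm{succ}_{i,A_t}$ and $\mathrm{pred}_{i,A_t}$. Lemma 7 extracts them at cost $O(v\lambda)$. Finish with Steps 4 and 5. Each pair in $\mathcal R$ has been used once in each direction. ∎

#### Termination of the computation

A program is *well-behaved* [11] if the iterates of $MT_{\mathcal P}$ from $\emptyset$ are eventually constant. To iterate a network, feed each output back to the corresponding input with weight 1. The computation *terminates* when the input and the output represent the same interpretation.

**Corollary 15.** *Start a network from Theorem 13 or 14 with all inputs equal to $-1$. After $t$ passes, its output represents the result of applying $MT_{\mathcal P}$ to $\emptyset$ $t$ times. If $\mathcal P$ is well-behaved, the computation terminates at the fixed point reached by these iterates.*

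**Proof.** By Definition 3, every output vector is an admissible input vector, with no rounding needed. The claim follows by induction on $t$. ∎

## 4. How small can the networks be?

We now show that Theorem 13(1) is close to optimal, even among networks that need not be ensembles. The counting follows Goldberg and Jerrum [13] and Bartlett, Maiorov and Meir [7]. We apply it after replacing $h$ by a piecewise polynomial, a step also used for lower bounds in [19].

We need Warren's bound in the form of [6, Lemma 17]. If $f_1,\dots,f_M$ are polynomials of degree at most $D\ge1$ in $p\le M$ real variables, then the vector $([f_j>0])_{j\le M}$ takes at most $2(2eMD/p)^p$ values. For $p>M$ it takes at most $2^M$ values. So for all $p,M\ge1$, the number of values is at most

$$(4eMD)^p.\tag{2}$$

**Theorem 16.** *There is a constant $\gamma>0$, depending only on $A_{\min}$, with the following property. Fix any frame, $v\ge2$, and numbers $q_i$ with $1\le q_i\le2^{\lfloor v/2\rfloor}$ and sum $q$. There is a program $\mathcal P$ on this frame, with $v$ items and $q_i$ clauses at $\omega_i$, such that every network of semi-linear neurons computing $MT_{\mathcal P}$ satisfies*

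$$S\cdot\min(N,L^2)\cdot\log(qv+S+B)\ \ge\ \gamma\,qv.\tag{3}$$

*Here $S$ is its size, $N$ its number of neurons, $L$ its depth, and $B$ is any positive integer such that $2^B$ bounds the absolute values of its weights.*

**Proof.** We exhibit many programs with different behaviours, and then count the behaviours of small networks.

*The programs.* Let $V$ consist of $\lfloor v/2\rfloor$ *address* atoms and $\lceil v/2\rceil$ *data* atoms, and fix $A\in V$. Every clause has head $A$. Give the clauses of each world distinct truth assignments to the address atoms. The body of clause $c$ consists of the literals that specify its address, together with an arbitrary set $J_c$ of data atoms.

For each clause $c\in\mathcal P_i$ and data atom $a$, define a *test* with inputs $\pm1$. At $\omega_i$, present the address of $c$ and make all data atoms true except $a$. Make everything false at the other worlds. Observe the output $\omega_i:A$, which must be true exactly when $a\notin J_c$. There are $m=q\lceil v/2\rceil$ tests. As the sets $J_c$ vary, all $2^m$ patterns of outcomes occur.

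*Replacing the activation.* Let $\tau$ be a positive integer. The function $\tanh$ is holomorphic and bounded on the strip $|\operatorname{Im}\zeta|\le1$. By Cauchy's estimates, on each interval $(k,k+1]$ with $-\tau\le k<\tau$, its Taylor polynomial of degree $\Delta=\tau+O(1)$ about the midpoint has error at most $2^{-\tau}$. On the two remaining rays, the constants $\pm1$ achieve the same error. This gives a piecewise polynomial $\tilde h$ with $K=2\tau+2$ pieces, and $0$ is one of its breakpoints.

Since $h$ is 1-Lipschitz, induction in topological order shows that replacing $h$ by $\tilde h$ changes each potential by at most $2^{-\tau}(1+N2^B)^N$. In a network that computes $MT_{\mathcal P}$, the output potentials satisfy $|U|\ge|h(U)|\ge A_{\min}$. Hence some $\tau=O(N(B+\log N))$ preserves their signs on all tests. Writing $\eta=\log(qv+S+B)$, we have $\log K=O(\eta)$ and $\log(\Delta+1)=O(\eta)$.

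*Counting for one graph.* Fix the graph of the network and regard its at most $S$ weights and thresholds as real variables. Fix a test and assign a piece of $\tilde h$ to every neuron. The potential of a neuron at depth $l$ is then a polynomial of degree at most $(\Delta+1)^l$ in these variables. We count the patterns of outcomes in two ways.

First, list the polynomial "potential minus breakpoint" for every test, assignment of pieces, neuron and breakpoint. There are at most $mNK^{N+1}$ such polynomials, of degree at most $(\Delta+1)^N$. By induction in topological order, their signs determine the pieces actually used, and hence the outcomes. By (2), there are $2^{O(SN\eta)}$ patterns.

Second, proceed by depth. Fix the pieces used on all tests at depths below $l$. The pieces at depth $l$ are then determined by the signs of at most $mNK$ polynomials of degree at most $(\Delta+1)^L$. By (2), there are $2^{O(SL\eta)}$ possibilities at each depth, and so $2^{O(SL^2\eta)}$ patterns altogether.

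*Counting all networks.* There are $2^{O(S\log S)}$ graphs of size $S$ with designated inputs and outputs. Let $\mu$ denote the left side of (3). Networks with given $S,N,L,B$ thus account for at most $2^{C\mu}$ patterns, for a constant $C$.

If $\mu<\gamma qv$, then $S$, $N$ and $L$ are all less than $\gamma qv$. For each such triple, it suffices to consider the largest $B$ with $\mu<\gamma qv$. All networks that violate (3) therefore account for at most

$$(\gamma qv)^3\,2^{C\gamma qv}\le2^{(C+3)\gamma qv}$$

patterns. When $(C+3)\gamma<1/2$, this is less than $2^m$. Any program whose pattern is missed satisfies the theorem. ∎

**Corollary 17.** *Assume the hypotheses of Theorem 16, and consider networks whose weights are bounded by $2^{(n+v+q)^{k}}$ for a fixed $k$. For the program of that theorem, every such network computing $MT_{\mathcal P}$ satisfies:*

1. *$S=\Omega\big(nv+\sqrt{qv/\lambda}\big)$;*
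2. *$SN=\Omega(qv/\lambda)$;*
3. *$S=\Omega(qv/\lambda)$, if its depth is bounded by a constant.*

**Proof.** The input neurons give $S\ge nv$. If $S\ge qv$, all three claims are immediate. Otherwise the logarithm in (3) is $O(\lambda)$, and the claims follow from (3) and $N\le S$. ∎

Under these hypotheses, part 1 and Theorem 13 determine the worst-case size as $\tilde\Theta(nv+\sqrt{qv})$. This holds for networks on every frame, and for ensembles on every connected frame.

Part 2 shows that the trade-off in Theorem 13 is also tight when $q\ge(nv)^2$. For every integer $r$ with $\sqrt{q/v}\le r\le\sqrt q$, that theorem gives $N=\tilde O(q/r)$ and $S=\tilde O(rv)$, whose product is $\tilde O(qv)$.

Part 3 shows that the increase in depth over the original translation is necessary for any polynomial saving on $qv$.

## 5. Conclusions and future work

We have shown that the consequence operator of every extended modal program is computed by a deep sigmoid network of size $\tilde O(nv+\sqrt{qv})$, whatever the lengths of its bodies and the density of its frame. Soundness, and termination for well-behaved programs, are retained from CML. For the weights and clause counts of Corollary 17, this size is optimal in the worst case up to polylogarithmic factors.

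These are asymptotic results about representation. The factor $\lambda^8$ has not been optimised, the networks need high numerical precision, and we make no claim that backpropagation can train them.

Three questions remain open. The first is the least number of neurons when connections are not counted, since we have not shown that $\tilde O(nv+\sqrt q)$ is optimal. The second is the exact dependence of size on depth. The third is whether Corollary 17 holds with no bound on the weights.

## References

[1] S. Aaronson, A. Wigderson, Algebrization: A new barrier in complexity theory, ACM Transactions on Computation Theory 1 (1) (2009).

[2] V. Ahvonen, D. Heiman, A. Kuusisto, Descriptive complexity for neural networks via Boolean networks, arXiv:2308.06277.

[3] V. Ahvonen, D. Heiman, A. Kuusisto, C. Lutz, Logical characterizations of recurrent graph neural networks with reals and floats, arXiv:2405.14606.

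[4] J. Aspnes, R. Beigel, M. Furst, S. Rudich, The expressive power of voting polynomials, Combinatorica 14 (1994) 135–148.

[5] P. Barceló, E.V. Kostylev, M. Monet, J. Pérez, J. Reutter, J.P. Silva, The logical expressiveness of graph neural networks, in: Proceedings of ICLR, 2020.

[6] P.L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, Journal of Machine Learning Research 20 (63) (2019) 1–17.

[7] P.L. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Computation 10 (1998) 2159–2173.

[8] J. Bollen, J. Van den Bussche, S. Vansummeren, J. Virtema, Halting recurrent GNNs and the graded μ-calculus, arXiv:2505.11050.

[9] A. Borodin, R. Moenck, Fast modular transforms, Journal of Computer and System Sciences 8 (1974) 366–386.

[10] L. Chen, On the hardness of approximate and exact (bichromatic) maximum inner product, in: Proceedings of the Computational Complexity Conference, 2018.

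[11] A.S. d'Avila Garcez, L.C. Lamb, D.M. Gabbay, Connectionist modal logic: Representing modalities in neural networks, Theoretical Computer Science 371 (2007) 34–53.

[12] A.S. d'Avila Garcez, G. Zaverucha, The connectionist inductive learning and logic programming system, Applied Intelligence 11 (1999) 59–77.

[13] P.W. Goldberg, M.R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning 18 (1995) 131–148.

[14] S. Hölldobler, Y. Kalinke, Toward a new massively parallel computational model for logic programming, in: ECAI Workshop on Combining Symbolic and Connectionist Processing, 1994, pp. 68–77.

[15] P. Koiran, VC dimension in circuit complexity, ECCC Report TR95-051, 1995.

[16] P. Koiran, E.D. Sontag, Neural networks with quadratic VC dimension, Journal of Computer and System Sciences 54 (1997) 190–198.

[17] J. Komlós, A.G. Greenberg, An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels, IEEE Transactions on Information Theory 31 (1985) 302–306.

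[18] K. Lee, K. Chandrasekher, R. Pedarsani, K. Ramchandran, SAFFRON: A fast, efficient, and robust framework for group testing based on sparse-graph codes, IEEE Transactions on Signal Processing 67 (2019).

[19] J. Li, D. Reichman, R. Williams, T. Wu, New gate, weight and wire complexity bounds for sigmoid neural networks, arXiv:2611.21910.

[20] A. Mejri, Differentiable Horn programs: A constructive expressivity theorem for latent rule operators, arXiv:2609.06235.

[21] G. Vardi, G. Yehudai, O. Shamir, On the optimal memorization power of ReLU neural networks, arXiv:2110.03187.
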